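# Arithmetic limits of subgradient and relaxation methods at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on the arithmetic work needed to solve convex problems given by oracles. The methods are randomized algebraic computation trees over the reals, with unlimited storage and free precomputation. An oracle call in dimension $N$ costs $N$ operations. The accuracy $\epsilon$ is high: $\ell=\ln(1/\epsilon)$ lies between a fixed power of $N$ and $\exp\sqrt N$. Up to powers of $\ln\ell$, minimizing a Lipschitz convex function from exact values and subgradients requires $N^{9/4}\ell$ operations, even if the optimal value is known. Convex feasibility requires $N^{5/2}\ell$ operations with a fixed separation oracle. It requires $N^3\ell$ operations if the choice of the separating inequality may depend on earlier queries, and cutting plane methods attain this last bound.

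## 1 Introduction

We ask how much arithmetic it takes to solve the convex program

$$f^*=\min\{f(x):x\in S\}\tag{1.1}$$

to accuracy $\epsilon$. Here $S$ is the unit ball of $\mathbb R^N$, $f:\mathbb R^N\to\mathbb R$ is convex with Lipschitz constant 1, and an oracle returns $f(x)$ and a subgradient at any $x$. We ask the same for the problem treated by relaxation methods [Agm54],

$$\text{find } x\in C,\tag{1.2}$$

where $C\subset S$ is closed, convex and contains a ball of radius $\epsilon$. A separation oracle either confirms that $x\in C$ or returns an affine function that is positive at $x$ and nonpositive on $C$. We call an oracle *fixed* if its answer depends only on $x$. A general oracle, like the control sequence of a relaxation method, may consult earlier queries when it chooses an inequality.

Let $\ell=\ln(1/\epsilon)$ and $L=\ln\ell$. At high accuracy the oracle complexity of both problems is of order $N\ell$ [NeY79, BGP17], so merely reading the answers costs $N^2\ell$. Cutting plane methods make $O(N\ell)$ calls with $O(N^3\ell)$ operations [JLSW20, ObG26]; see also [LSW15]. Polyak's step [Pol69] costs only $O(N)$, but may have to be repeated $\epsilon^{-2}$ times.

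Kiwiel [Kiw93] studied a range of methods between Polyak's step and the level method of [LNN91]. They use selection, aggregation, surrogate inequalities and conjugate directions to exchange work per iteration against speed of convergence. This raises the question of how favorable such an exchange can be. Oracle complexity does not rule out a method with $O(N\ell)$ calls and $O(N)$ work per call.

We show that no such method exists. There are absolute constants $\nu,c_0>0$ such that the following holds for all large $N$ and

$$N^\nu\le\ell\le\exp\sqrt N.\tag{1.3}$$

Every randomized method in the real-number model of §2 that succeeds with probability at least $1/2$ has worst-case expected work at least

$$c_0(N/L)^{9/4}\,\ell\quad\text{for (1.1), even with a fixed oracle and } f^*=0,\tag{1.4}$$

$$c_0(N/L)^{5/2}\,\ell\quad\text{for (1.2) with a fixed oracle},\tag{1.5}$$

$$c_0N^3\ell/L^2\quad\text{for (1.2) with a general oracle}.\tag{1.6}$$

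If $\ell$ is polynomial in $N$, then $L=O(\ln N)$. Cutting plane methods use only the validity of the inequalities they receive, so (1.6) is optimal up to the factor $L^2$.

Jiang, Lee, Song and Wong conjectured that (1.2) needs time of order $N^3\ell$ [JLSW20, Conjecture 1.7]. Their evidence was the online matrix-vector conjecture. Estimate (1.6) confirms their prediction up to $L^2$, in our model and in the range (1.3), for general oracles.

The closest work is that of Obozov and Gasnikov [ObG26], who study (1.2) with a fixed oracle in a similar model. For deterministic methods they propose the lower bound $N^2\ell\min\{N,\ell\}$. They also describe precomputed trees that attain it, so some assumption of high accuracy is needed. For randomized methods they propose $N^{7/3}\ell/(\ln N)^{4/3}$, and $N^{5/2}\ell/\ln N$ if only $O(N\ell)$ calls are allowed. Both randomized bounds require $\ell$ to exceed an unquantified threshold. Estimate (1.5) raises the exponent $7/3$ to $5/2$ and makes the threshold polynomial. For (1.1) we know of no earlier lower bound for general methods that exceeds the cost of reading the answers.

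From [ObG26] we take the idea of hiding a vector $g$ in a normal of the form $(M^Tb+\eta g,-b)$. They observe that, as $\eta\to0$, a short computation sees only a few linear measurements of $g$. Related parameter counts are classical for matrix-vector products [Win70]. We prove a version that holds for $\eta=2^{-N^{O(1)}}$. Our test functions combine the chain of [Nem94] with a wall like that of [BJL19]. To hide the gradients of the wall while keeping the oracle exact, we replace the wall by a Poisson maximum of affine functions, as in the theory of max-stable processes [deH84, DEO16].

The model is defined in §2. In §3 we prove a geometric lemma, and in §4 we use it to show that hidden gradients cannot be recovered cheaply. Estimate (1.6) is derived in §5. Test problems for fixed oracles are built in §6 and analyzed in §7.

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for the closed ball, $\gamma$ for the standard Gaussian measure and $\triangle$ for the symmetric difference.

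## 2 Methods and their work

**Definition 2.1.** A *tree* is a rooted tree whose nodes do one of the following.

(i) Assign to a new variable either a real constant or the result of $+,-,\times,/$ or $\sqrt{\ }$ applied to earlier variables. Undefined results are set to 0.

(ii) Branch on the sign of a variable.

(iii) Submit $N$ earlier variables to the oracle, or output them.

Nodes (i) and (ii) cost 1, and nodes (iii) cost $N$. The *work* of a run is the cost of its path. A *method* is a random tree. Its distribution may depend arbitrarily on $N$ and $\epsilon$, but not on the instance.

Thus storage, precomputed constants and random real numbers are free. The model covers quadratic programming subproblems, changes of metric and fast matrix multiplication. It has no unit-cost rounding or transcendental functions.

For (1.1) we let the oracle return the coefficients of the linearization of $f$ at $x$. This is equivalent to returning the value and the subgradient, up to $O(N)$ work. We count the output as a final query.

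To prove a lower bound of order $W$, it suffices to give a random instance on which every tree, stopped at work $W$, succeeds with probability at most $1/4$. A method that succeeds with probability $1/2$ then has expected work at least $W/4$ on some instance.

From now on (1.3) holds and $N$ is large. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$, uniformly in $\epsilon$ and the tree. By (1.3), we may discard $\ell^{O(1)}$ events of probability $e^{-\Omega(N)}$ each.

We take $N=2n$ and write $x=(u,y)$ with $u,y\in\mathbb R^n$. Our sets $C$ will lie in $B(0,1/2)$, so for odd $N$ one may add a dummy coordinate with the bounds $\pm1/2$.

## 3 The cylinder principle

Call a quantity *moderate* if it is at most $2^{n^{O(1)}}$. Such bounds will never depend on the real coefficients of the polynomials involved. We use two standard facts [Ren92, BPR06].

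**(A)** Suppose a set is defined by a first-order formula over the reals with a bounded number of quantifier blocks, $n^{O(1)}$ variables, and a moderate number of polynomials of moderate degree. Then it is a Boolean combination of sign conditions on a moderate number of polynomials of moderate degree.

**(B)** A moderate number of polynomials of moderate degree in $n^{O(1)}$ variables have only a moderate number of sign vectors.

The next estimate is also classical [YoC04]. We include its proof because we need the dependence on the dimension.

**Lemma 3.1.** *Let $Z\subset\mathbb R^k$ be the zero set of a nonzero polynomial of degree at most $D$, where $D\ge1$. For $0<\rho\le1$, the points of a unit cube within distance $\rho$ of $Z$ have volume at most $O(D)^k\rho$.*

**Proof.** Cover the concentric cube of side 3 by a grid of mesh $\rho$ with no vertex in $Z$. If a grid cube meets $Z$, take a face of least dimension that meets $Z$. This face has positive dimension and its relative boundary misses $Z$. Hence it contains a whole component of the intersection of $Z$ with its affine hull.

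There are $O(1)^k\rho^{1-k}$ such hulls. Each intersection has at most $(2D)^k$ components [Mil64], and each face lies in at most $2^k$ cubes. So $O(D)^k\rho^{1-k}$ cubes meet $Z$. These cubes and their neighbors cover the set in question. □

Say that $A\subset\mathbb R^n$ is *$(m,\alpha)$-flat* if $\gamma(A\triangle A')\le\alpha$ for some Borel set $A'$ that is invariant under translations along a subspace of dimension $n-m$.

**Lemma 3.2** (The cylinder principle). *For each integer $\nu_1\ge3$ there is an integer $\nu_2>\nu_1$ with the following property for all large $n$. Let*

$$K=2^{n^{\nu_1}},\qquad\eta=2^{-n^{\nu_2}},\qquad\mathcal B=\{1,\dots,K\}^n,\qquad d<mn\le n^2 .$$

*Let $U\subset\mathbb R^d\times\mathbb R^n\times\mathbb R^n$ be a Boolean combination of sign conditions on at most $K$ polynomials of degree at most $K$. Put*

$$A(\theta,M,b)=\{g\in\mathbb R^n:(\theta,b,M^Tb+\eta g)\in U\}.$$

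*Then there is $M\in[0,1]^{n\times n}$ such that, for every $\theta\in\mathbb R^d$, the vectors $b\in\mathcal B$ for which $A(\theta,M,b)$ is not $(m,1/K)$-flat lie in a proper subspace.*

**Proof.** All moderate bounds below are independent of $\eta$.

(i) *Idle directions.* Let $K_1=2K+K^2(2K)^n$ and $\delta=1/(8nK^2K_1)$. Let $A$ be one of the sets $A(\theta,M,b)$. Call a unit vector $e$ *idle* for $A$ if

$$\operatorname{vol}\{g\in B(0,K):1_A(g)\ne1_A(g+\delta e)\}\le\delta^2 .$$

On every line, $1_A$ is locally constant outside a set of at most $K^2$ points. Split a shift along an idle $e$ into at most $2K/\delta$ shifts of length $\delta$ and one shorter shift. This gives, for every real $s$,

$$\operatorname{vol}\{g:\ g,\,g+se\in B(0,K),\ 1_A(g)\ne1_A(g+se)\}\le K_1\delta .$$

Now let $g$ be standard Gaussian, and resample its coordinate along $e$. The joint density of $g$ and the resulting shift is at most 1, and $\gamma(|g|>K)\le n/K^2$. Hence $1_A$ changes with probability at most $4KK_1\delta+2n/K^2\le1/(nK)$.

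Suppose $A$ has $n-m$ orthonormal idle directions. Resampling them in turn changes $1_A$ with probability at most $1/K$. Fixing suitable values of the new coordinates shows that $A$ is $(m,1/K)$-flat. Therefore, if $A$ is not flat, some $m$-dimensional subspace contains no idle direction: take it orthogonal to a maximal orthonormal system of idle directions.

(ii) *Patterns.* There is a finite grid $\Gamma\subset\mathbb R^n$ of moderate size such that any two of our sets that agree on $\Gamma$ differ in volume at most $\delta^2/2$ within $B(0,K+1)$. Indeed, they can differ only in grid cubes that meet the zero set of the product of their nonzero defining polynomials, so Lemma 3.1 applies.

The *pattern* of $(\theta,M)$ is the list of the sets $A(\theta,M,b)\cap\Gamma$ for $b\in\mathcal B$. By (B), the number of patterns is moderate.

Call $(\theta,M)$ *bad* if its sets are not flat for $n$ linearly independent vectors $b_1,\dots,b_n\in\mathcal B$. Consider a pattern that belongs to some bad pair. Fix one such pair, its vectors $b_i$ and its sets $A_i$. By (i), choose $m$-dimensional subspaces $F_i$ with no idle direction for $A_i$. Let $X\subset\mathbb R^d\times\mathbb R^{n\times n}$ be the set of all pairs with this pattern, and put

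$$\mathcal F=\{\Delta\in\mathbb R^{n\times n}:\Delta^Tb_i\in F_i\text{ for all }i\},\qquad\|\Delta\|_*=\max_i|\Delta^Tb_i| .$$

Then $\dim\mathcal F=mn$. By Cramer's rule, the Frobenius norm is at most a moderate multiple of $\|\cdot\|_*$. We claim that

$$(\theta,M)\in X,\quad\Delta\in\mathcal F,\quad\|\Delta\|_*=\eta\delta\quad\Longrightarrow\quad(\theta,M+\Delta)\notin X.\tag{3.1}$$

To see this, choose $i$ with $\Delta^Tb_i=\eta\delta e$ for a unit vector $e\in F_i$. Then

$$A(\theta,M+\Delta,b_i)=A(\theta,M,b_i)-\delta e .$$

If both pairs were in $X$, both $A(\theta,M+\Delta,b_i)$ and $A(\theta,M,b_i)$ would differ from $A_i$ in volume at most $\delta^2/2$ within $B(0,K+1)$. Then $e$ would be idle for $A_i$, a contradiction.

(iii) *Counting dimensions.* For $(\theta,M)\in X$ let

$$Y(\theta,M)=\{M+\Delta:\ \Delta\in\mathcal F,\ \|\Delta\|_*\le\eta\delta,\ (\theta,M+\Delta)\in X\}.$$

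Let $M^\circ(\theta,M)$ be the lexicographically least point of its closure. By (3.1), $Y(\theta,M)$ is a union of components of the semialgebraic set $\{M'\in M+\mathcal F:(\theta,M')\in X\}$. Hence, for fixed $\theta$ and a fixed coset of $\mathcal F$, the point $M^\circ$ takes only finitely many values. It follows that the semialgebraic set $Z$ of all values of $M^\circ$ has dimension at most

$$d+n^2-mn<n^2 .$$

The definition of $Z$ needs a bounded number of quantifier blocks, so (A) applies. Since $Z$ has empty interior, it lies in the zero set of the product of its nonzero defining polynomials. This product has moderate degree.

Every $M$ that occurs in $X$ is within a moderate multiple of $\eta$ from $Z$. Apply Lemma 3.1 and sum over the patterns. The matrices in $[0,1]^{n\times n}$ that occur in a bad pair are then covered by a set whose volume is a moderate multiple of $\eta$. This volume is less than 1 if $\nu_2$ is large enough. □

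## 4 Hidden gradients

In this section trees make no oracle calls. They start from $2n$ input variables $(b,c)$.

**Theorem 4.1.** *There are integers $\nu_2>\nu_1\ge3$ such that, for all large $n$, some $M\in[0,1]^{n\times n}$ has the following property. With $K,\eta,\mathcal B$ as in Lemma 3.2, let $b$ be uniform in $\mathcal B$, let $g$ be an independent standard Gaussian vector, and put*

$$c=M^Tb+\eta g.\tag{4.1}$$

*Consider any tree of depth at most $n^2/100$ with a unit vector attached to each leaf. Its constants may depend on $M$. Then the vector $e$ reached on input $(b,c)$ satisfies*

$$\Pr\{|\langle e,g\rangle|\ge\sqrt n/5\}\le\exp(-n/300).$$

**Proof.** A path is described by its real constants and its *type*, which lists its operations, operands and branch outcomes. There are at most $n^2/100$ constants, and the number of types is moderate. For a given type, the inputs that follow the path are defined by an existential formula over the intermediate variables.

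Use one more parameter to index the type. By (A), the input sets of all leaves of all such trees are sections of a single set $U$ as in Lemma 3.2, with $d\le n^2/100+1$ and an absolute $\nu_1$. Apply that lemma with $m=\lfloor n/100\rfloor+2$.

A given tree has at most $2^{n^2}$ leaves, and a proper subspace contains at most a fraction $1/K$ of $\mathcal B$. So, except with probability $2^{n^2}/K$, the vector $b$ makes every leaf set $A_\lambda=\{g:\text{leaf }\lambda\text{ is reached}\}$ flat. Fix such a $b$.

Choose sets $A'_\lambda$ with $\gamma(A_\lambda\triangle A'_\lambda)\le1/K$ such that membership in $A'_\lambda$ depends only on $Q_\lambda g$, for an orthogonal projector $Q_\lambda$ of rank $m$. Enlarge the range of $Q_\lambda$ to contain the leaf's vector $e_\lambda$. Its rank is then at most $m+1$.

Let $\gamma'$ be the centered Gaussian measure with covariance $\frac32I$. Comparing densities on the range of $Q_\lambda$ gives

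$$\int_{A'_\lambda}\exp(|Q_\lambda g|^2/6)\,d\gamma\le(3/2)^{(m+1)/2}\gamma'(A'_\lambda).$$

The sets $A_\lambda$ partition $\mathbb R^n$, and $\gamma'(E)\le(4/3)^{n/4}\gamma(E)^{1/2}$ for every Borel set $E$ by the Cauchy–Schwarz inequality. Since $K\ge2^{n^3}$, we get $\sum_\lambda\gamma'(A'_\lambda)\le2$.

Finally, $|\langle e_\lambda,g\rangle|\le|Q_\lambda g|$. By Markov's inequality, the probability in question is at most

$$2(3/2)^{(m+1)/2}\exp(-n/150)+2\cdot2^{n^2}/K\le\exp(-n/300).\qquad\square$$

**Corollary 4.2.** *Consider at most $\exp(n/600)$ trees of depth at most $n^2/200$, chosen independently of $(b,g)$. Suppose each computes a vector $h\in\mathbb R^n$ from $(b,c)$. With probability $1-e^{-\Omega(n)}$, all of them satisfy $|\langle g,h\rangle|\le\sqrt n\,|h|/4$.*

**Proof.** If $h\ne0$, then $O(n\ln n)$ further steps determine, by bisection, a unit vector within $1/100$ of $h/|h|$. Attach it to the leaf. Now use Theorem 4.1, a union bound, and $\Pr\{|g|>2\sqrt n\}=e^{-\Omega(n)}$. □

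We fix $M$, $K$ and $\eta$ from now on, and note that $\eta\le K^{-2}$. We choose $\nu$ in (1.3) so that $\eta^{-2}\le\epsilon^{-1/20}$. Put

$$r(x)=y-Mu,\qquad\epsilon_1=\epsilon^{1/5}.$$

The $2n$ affine functions $\pm r_i(x)-\epsilon_1$ will be called *rows*. For $(b,c)$ as in (4.1), let

$$G(x)=\frac{\langle c,u\rangle-\langle b,y\rangle}{\eta}=\langle g,u\rangle-\frac{\langle b,r(x)\rangle}{\eta}.\tag{4.2}$$

On the subspace $r(x)=0$ this function equals $\langle g,u\rangle$, but its gradient is almost normal to that subspace. Example 15.1 of [Kiw93] shows in the plane how such a normal component slows down Polyak's step. Theorem 4.1 says that in high dimension it cannot be removed cheaply.

We shall apply Corollary 4.2 to stretches of a run that have work about

$$t=\kappa n^2/L,\tag{4.3}$$

where $\kappa>0$ is a small absolute constant. Such a stretch contains $O(t/n)$ queries and reads $O(t)$ earlier variables. Given the past, these variables are constants.

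We reproduce the stretch by a tree with input $(b,c)$, after supplying the oracle's discrete choices as a string of *advice*. There is one tree for each string. Suppose the strings have $O(tL/n)+o(n)$ bits and the trees have depth $O(tL)+o(n^2)$, with absolute implied constants. Then Corollary 4.2 applies for small $\kappa$, however the correct string depends on $g$.

## 5 Relaxation with a general oracle

The following oracle makes a method follow a random walk. Let

$$T=\lfloor n/(5000L)\rfloor,\qquad\bar k=\lfloor T\ell/40\rfloor,\qquad\rho_k=n^{-3}(1-1/T)^k .$$

Then $\rho_k\ge n^{-3}\epsilon^{1/20}$ for $k\le\bar k$. Draw independent copies $(b_k,g_k)$ of $(b,g)$ for $k\le\bar k$, with functions $G_k$ given by (4.2). Put

$$u^k=\sum_{i<k}\rho_ig_i,\qquad x^k=(u^k,Mu^k),\qquad w_k(x)=\frac{u-u^k}{\rho_k\sqrt n}.$$

Let $x^*=x^{\bar k+1}$ and $C=B(x^*,\epsilon)$. The oracle keeps a counter $k$, initially 1.

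**Procedure 5.1** (*answer to a query $x$*).

Step 1. If some row is positive at $x$, return the first such row.

Step 2. If $|w_k(x)|>2$, return $\langle e,w_k(\cdot)\rangle-2$, where $e=w_k(x)/|w_k(x)|$.

Step 3. If $0.6-G_k(\cdot-x^k)/(\rho_kn)$ is positive at $x$, return this function.

Step 4. Increase $k$ by 1 and go to Step 2.

If $k$ exceeds $\bar k$, or if the selected function is positive somewhere on $C$, the oracle gives any correct answer instead. Thus it is always a separation oracle for $C$.

**Theorem 5.2.** *Let (1.3) hold and let $N$ be large. Suppose a method solves (1.2) with probability at least $1/2$ for every $C$ and every general separation oracle. Then its worst-case expected work is $\Omega(N^3\ell/L^2)$.*

**Proof.** Run a tree with work at most $\bar kt$ against Procedure 5.1, without the replacement rule. W.h.p. all $|g_k|/\sqrt n$ lie in $[0.9,1.1]$, and then $C\subset B(0,1/2)$.

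(i) *The answers are valid.* We have $w_k(x^*)=g_k/\sqrt n+Z_k$, where $Z_k$ is centered Gaussian with covariance at most $(T/n)I$. The vector $Z_k$ is independent of everything that happens while the counter is at most $k$. For a unit vector $e$ determined by then,

$$\Pr\{|\langle e,Z_k\rangle|>0.1\}\le2\ell^{-25}.$$

Take a union bound over all queries and all $k$. W.h.p., every function returned at Step 2 is at most $1.2-2$ at $x^*$, and every function of Step 3 is at most $0.6-0.81+0.11=-0.1$ there. Their Lipschitz constants are at most $n^3\epsilon^{-1/10}$, so they are negative on $C$. The rows are negative on $C$ as well.

(ii) *Each value of the counter lasts for work $t$.* Once Step 1 has been passed, the term involving $r(x)$ at Step 3 has absolute value at most $0.01$. So Step 4 is reached only if

$$\langle g_k,w_k(x)\rangle\ge0.59\sqrt n>\sqrt n\,|w_k(x)|/4.\tag{5.1}$$

Condition on the run up to the moment when the counter becomes $k$. The pair $(b_k,g_k)$ is independent of this past. Consider the pending query and the next $t$ units of work, up to the first query that reaches Step 4.

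For each query, let the advice specify the step that answers it and, for Step 1, the row. The answer can then be computed in $O(n)$ operations from the query and from $(b_k,c_k)$, with $c_k$ as in (4.1). Let the advice also single out one query $x$, for which the tree computes $h=w_k(x)$. By Corollary 4.2, with probability $1-e^{-\Omega(n)}$ none of these queries satisfies (5.1).

So w.h.p. the counter never exceeds $\bar k$, and every query is correctly separated from $C$. The replacement rule is then never used, and the tree fails. Finally, $\bar kt=\Omega(N^3\ell/L^2)$. □

## 6 Polyhedral test problems

A fixed oracle has no counter. The cuts of Step 2 must be replaced by a single convex wall that serves at all times. We treat (1.1) and (1.2) together. Let

$$\beta=100\sqrt{L/n},\quad\tau=n^{-3},\quad\Lambda=\eta^{-2},\quad J=\Big\lfloor\frac{\ell}{40\ln n}\Big\rfloor,\quad\rho_j=n^{-2j}.$$

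Then $\rho_J\ge\epsilon^{1/20}$. The remaining parameters are

$$\begin{aligned}&T=\lfloor(32\beta)^{-1/2}\rfloor,&&D=T+1,&&o_k=T+1-k&&\text{for (1.1)},\\&T=\lfloor(32\beta)^{-1}\rfloor,&&D=2,&&o_k=1&&\text{for (1.2)}.\end{aligned}$$

In both cases $\beta DT\le1/16$ and $DT\le\sqrt n$.

The construction has $J$ independent *phases*. We omit the phase index when it is clear. In each phase draw independent standard Gaussian vectors $g_1,\dots,g_T$, and let $v_1,\dots,v_T$ be their Gram–Schmidt orthonormalization. Let $P_k$ project onto $\{v_1,\dots,v_k\}^\perp$, and put

$$\mathcal A_k=\{a\in B(0,1):|\langle a,v_i\rangle|\le\beta\text{ for }i\le k\},\qquad\phi_k(w)=\max_{a\in\mathcal A_k}\langle a,w\rangle .$$

Note that

$$\phi_k(w)\ge\max\{\beta|w|,\ |P_kw|\}.\tag{6.1}$$

Starting from $u^1=0$, use the vectors of phase $j$ to define

$$u^{j+1}=u^j+\rho_jD\sum_{k=1}^Tv_k,\qquad x^j=(u^j,Mu^j),\qquad w_j=(u-u^j)/\rho_j .$$

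Then $|u^i-u^j|\le2\sqrt n\rho_j$ for $i>j$. Let $x^*=x^{J+1}$.

In each phase also draw an independent Poisson process $\Pi$ on $B(0,1)\times[-n^2,\infty)$ with intensity $e^{-z}\,da\,dz$. Here $da$ is the uniform probability measure on the unit ball of $\mathbb R^n$. The *wall functions* and *chain functions* of phase $j$ are

$$\langle a,w_j\rangle+\tau z-\tfrac14+\text{mask},\qquad(a,z)\in\Pi,\tag{6.2}$$

$$o_k-\langle v_k,w_j\rangle+\text{mask},\qquad k=1,\dots,T.\tag{6.3}$$

Each of them has its own *mask*

$$n^{-9}\langle\xi,w_j\rangle+\Lambda\langle\xi',r(x)\rangle/\rho_j,\tag{6.4}$$

with independent standard Gaussian vectors $\xi,\xi'$. A wall function is *proper* if $a\in\mathcal A_T$. The rows and the functions $\pm u_i-1$ are called *public*.

**The instance of (1.1).** Let $\sigma_j=\epsilon_1\rho_j^3/\Lambda^2$. In phase $j$, give the chain functions weight $\sigma_j$ and the wall functions weight $4T\sigma_j$. Let $F$ be the maximum of 0, the public functions, the weighted chain functions and the weighted proper wall functions. Put $f=F/N$. The oracle returns a maximizing affine function, divided by $N$.

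**The instance of (1.2).** Let $C$ be the set on which all public, chain and proper wall functions are nonpositive. Arrange these functions in groups. The public functions come first. Then each phase in turn contributes its wall functions as one group, followed by its chain functions one at a time. The oracle finds the first group with a positive member and returns the largest member of that group.

Ties are broken by a fixed order, in which the wall functions of a phase are ordered by $z$. Both oracles are fixed and exact.

The number of wall functions is huge, but only about $n^2$ of them compete at any one point. To make this precise, let $|w|\le n^4$ and $1\le k\le T$. Round the coordinates of $w$ down to multiples of $\tau/n$, obtaining a *grid point* $p$. Write

$$P_{k-1}p=\pi_1v_k+\pi_2e,$$

where $\pi_2\ge0$ and $e$ is a unit vector in the range of $P_k$. Obtain $p'$ from $p$ by rounding $\pi_1$ and $\pi_2$ down to multiples of $\tau/n$. Then $|p'-w|\le\tau$. Define

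$$s_0=\ln\Big(n^{-2}\int_{\mathcal A_k}\exp(\langle a,p'\rangle/\tau)\,da\Big),$$

$$R(p,k)=\{(a,z):a\in\mathcal A_k,\ \langle a,p'\rangle/\tau+z\ge s_0\}.$$

Shrink $\mathcal A_k$ by the factor $\tau/(2n^4)$ about a maximizer of $\langle\cdot,p'\rangle$. Since $\mathcal A_k\supset B(0,\beta)$, integration over the shrunken set gives

$$s_0\ge\phi_k(p')/\tau-n^2.\tag{6.5}$$

Hence $z\ge-n^2$ on $R(p,k)$, and integration over $z$ shows that $R(p,k)$ has intensity exactly $n^2$.

**Lemma 6.1.** *W.h.p. the following hold in all phases. All mask vectors have norm at most $3n$, and $z\le n^2$ on $\Pi$. For every $p$ and $k$, some point of $\Pi\cap R(p,k)$ satisfies $\langle a,p'\rangle/\tau+z\ge s_0+5$.*

**Proof.** The process has $\exp(n^2)$ points on average, while $\Pr\{|\xi|>3n\}\le\exp(-4n^2)$. The set $z>n^2$ has intensity $\exp(-n^2)$. For each of the $\exp(O(n\ln n))$ choices of phase, $p$ and $k$, the required point is missing with probability $\exp(-e^{-5}n^2)$. □

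For the rest of this section we assume the conclusions of Lemma 6.1. Call $x$ *inner* if $\|r(x)\|_\infty\le2\epsilon_1$ and $|u|\le n^2$. At an inner point, every mask of phase $j$ satisfies

$$|\text{mask}|\le3n^{-8}|w_j|+n^{-10}\le(1+\beta|w_j|)/100.\tag{6.6}$$

**Lemma 6.2.** *Let $x$ be inner, and consider the wall functions of phase $j$ with $a\in\mathcal A_k$.*

(i) *Their unweighted maximum at $x$ is at least $0.9\phi_k(w_j)-0.3$.*

(ii) *If $|w_j|\le n^4$, every maximizer comes from $R(p,k)$, where $p$ is the grid point of $w_j$.*

*Moreover:*

(iii) *Every weighted function of a phase later than $j$ is less than $\sigma_j(1+\beta|w_j|)/4$ at $x$.*

**Proof.** (i) Apply Lemma 6.1 and (6.5) to a unit vector in the direction of $w_j$. This yields a point of $\Pi$ with $a\in\mathcal A_k$ and

$$\langle a,w_j\rangle\ge\phi_k(w_j)-3|w_j|/n\ge0.99\,\phi_k(w_j).$$

Now use $|\tau z|\le1/n$, (6.1) and (6.6).

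(ii) By (6.6) and $|p'-w_j|\le\tau$, the value (6.2) differs from $\langle a,p'\rangle+\tau z-1/4$ by at most $2\tau$. So the point supplied by Lemma 6.1 beats every point outside $R(p,k)$.

(iii) For $i>j$ we have $|w_i|\le(\rho_j/\rho_i)(|w_j|+2\sqrt n)$. A weighted function of phase $i$ is therefore at most

$$4T\sigma_i(T+1+2|w_i|)\le4\sigma_jn^{-7/2}(2|w_j|+6\sqrt n),$$

which is less than the stated bound. □

**Lemma 6.3.** *The function $f$ has Lipschitz constant at most 1, and $f^*=f(x^*)=0$. The set $C$ satisfies $B(x^*,\epsilon)\subset C\subset B(0,1/2)$.*

**Proof.** At $x^*$ we have $r=0$ and $|w_j-D\sum_kv_k|\le2n^{-3/2}$. Since $\beta DT\le1/16$ and $D\ge o_k+1$, all unweighted chain and proper wall functions are at most $-1/8$ there. Their Lipschitz constants are at most $n^3\Lambda/\rho_j\le n^3\epsilon^{-1/10}$. The public functions have Lipschitz constants at most $\sqrt{n+1}$ and are at most $-\epsilon_1$ at $x^*$. Also $|x^*|\le4n^{-1/2}$. This proves all assertions but the last inclusion.

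If $x\in C$, then $x$ is inner. Lemma 6.2(i) and (6.1) give $|w_1|\le\sqrt n$. Hence $|u|\le n^{-3/2}$ and $|x|\le1/2$. □

We next define oracles that use only part of the construction. The *$(j,k)$-list* consists of:

- the public functions, and also 0 in the case (1.1);
- the chain and proper wall functions of the phases before $j$;
- the first $k$ chain functions of phase $j$, and its wall functions with $a\in\mathcal A_k$.

Given a query $x$, shorten this list as follows. If $|w_i|>n^4$, delete all wall functions of phase $i$. Otherwise let $p$ be the grid point of $w_i$, and keep only those from $R(p,k)$ if $i=j$, or from $R(p,T)$ if $i<j$. The *$(j,k)$-oracle* applies the rule of the true oracle to the shortened list.

**Lemma 6.4.** *Suppose that, in phase $j$, the query $x$ satisfies*

$$|\langle v_k,w_j\rangle|\le|P_{k-1}w_j|/3,\tag{6.7}$$

$$|\langle v_i,w_j\rangle|\le\beta|w_j|/10\quad\text{for }i>k.\tag{6.8}$$

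*Suppose also that the answer of the $(j,k)$-oracle is proper if it is a wall function. Then the true oracle gives the same answer. Moreover, $f(x)>\epsilon$ in the case (1.1), and $x\notin C$ in the case (1.2).*

**Proof.** Every weighted chain or wall function is at most

$$\epsilon_1n^{-3}(1+|u|)+\epsilon_1\|r(x)\|_\infty .$$

If $x$ is not inner, some public function exceeds both this bound and $\epsilon_1$, and the assertions follow. So let $x$ be inner.

(i) *Shortening does not change the answer.* By Lemma 6.2(ii), only phases with $|w_i|>n^4$ need attention. Let $i\le j$ be the first such phase. Then $i\ge2$ and $|w_{i-1}|\ge n^2-\sqrt n\ge1/\beta$. By Lemma 6.2(i,ii), the shortened list contains a positive wall function of phase $i-1$, with weighted value at least $\sigma_{i-1}(1+\beta|w_{i-1}|)/4$. By Lemma 6.2(iii), or by the order of the groups, no function of a phase $i$ or later is selected.

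(ii) *The rest of the construction is hidden.* Let $\phi=\phi_k(w_j)$. By (6.7) and (6.1),

$$|\langle v_k,w_j\rangle|\le|P_kw_j|/\sqrt8\le0.36\,\phi .$$

Together with (6.6) and (6.8), this gives

$$\text{chain function }k\ \ge\ o_k-0.37\phi-0.01,$$

$$\text{chain function }i\ \le\ o_i+0.11\phi+0.01\qquad(i>k).$$

Consider (1.2). If $\phi\le1$, chain function $k$ is positive. If $\phi>1$, a wall function of the list is positive by Lemma 6.2(i). So the answer comes from a group no later than chain function $k$ of phase $j$. Each of these groups contains the corresponding true group. Since the answer belongs to the true instance, the true oracle selects it too.

Consider (1.1), where $o_i\le o_k-1$ for $i>k$. If $\phi\le1$, chain function $k$ exceeds all later ones and is at least $0.62$. If $\phi>1$, some wall function of the list has weighted value at least $2.4\,T\sigma_j\phi$, which again exceeds all later chain functions of phase $j$.

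In both cases the maximum over the list is at least $\sigma_j(1+\beta|w_j|)/4$. By Lemma 6.2(iii), it exceeds all functions of later phases. Since it is attained by a function of the true instance, the two answers agree. Finally,

$$f(x)\ge\sigma_J/(4N)\ge\epsilon^{9/20}/(4N)>\epsilon.\qquad\square$$

## 7 Efficiency bounds for fixed oracles

Fix a tree with work at most $JTt$, where $t$ is given by (4.3). Split its run into consecutive *rounds*, each ending as soon as its work reaches $t$. Index the rounds by the pairs $(j,k)$ in lexicographic order. In the *auxiliary run*, the queries of round $(j,k)$ are answered by the $(j,k)$-oracle.

**Lemma 7.1.** *W.h.p., every query of the auxiliary run satisfies (6.7) for its round $(j,k)$.*

**Proof.** (i) *Generating the walls on demand.* The auxiliary run inspects the Poisson processes only on the regions $R(p,k)$. Given the vectors $v_i$, there are finitely many such regions. A Poisson process is independent on disjoint sets. So the law of the run is unchanged if, whenever a region is needed, we draw a fresh process on it and discard the points that lie in regions used before in that phase.

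A fresh process consists of a Poisson number, with mean $n^2$, of independent identically distributed points. Each point gets a fresh mask. W.h.p. no fresh process has more than $2n^2$ points, so at most $\ell^{10}$ functions are generated in all.

We draw $g=g_k$ and the mask of chain function $k$ at the start of round $(j,k)$. Condition on everything drawn before. Draw also an independent $b$, uniform in $\mathcal B$, and let $c$ and $G$ be given by (4.1) and (4.2). These serve only in the proof.

Call a random variable *free* if it belongs to a fixed supply of auxiliary variables independent of $(b,g)$. The constants of our trees may depend on the past and on the free variables. We shall reproduce the round from $(b,c)$ with short advice.

(ii) *The form of a new point.* Consider a fresh point $(a,z)$ in a region $R(p,k)$ of the current phase. The region and the intensity are invariant under the orthogonal maps that fix $v_1,\dots,v_k$ and $e$. Hence

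$$a=\sum_{i\le k}s_iv_i+s'e+s''e',$$

where $e'$ is an independent uniform unit vector orthogonal to $v_1,\dots,v_k,e$. If the rounded $\pi_2$ is zero, we omit $e$ throughout.

The law of $(s_1,\dots,s_k,s',s'',z)$ depends only on the numbers $\langle p,v_i\rangle$ for $i<k$ and on the rounded $\pi_1,\pi_2$. We sample it from these numbers using a free variable. We obtain $e'$ by projecting and normalizing a free standard Gaussian vector $\zeta$.

Except with probability $e^{-\Omega(n)}$, we have $|g|,|\zeta|\le2\sqrt n$ and $|P_{k-1}g|\ge0.9\sqrt n$, and the projection of $\zeta$ has norm at least 1. If $e$ is present, then $|P_kp|\ge\tau/n$. Since $v_k=P_{k-1}g/|P_{k-1}g|$, it follows that

$$a=\sum_{i<k}s_iv_i+\mu\Big(g-\sum_{i<k}\langle g,v_i\rangle v_i\Big)+\mu'P_{k-1}p+\mu''P_{k-1}\zeta,$$

with $|\mu|,|\mu'|,|\mu''|\le n^{O(1)}$.

Round these three coefficients and the numbers $\langle g,v_i\rangle$, $i<k$, to $O(L)$ bits each. We obtain a vector $a_0$ and a number $\mu_0$ such that

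$$|a-a_0-\mu_0g|\le\ell^{-30},\qquad|\mu_0|\le n^{O(1)}.\tag{7.1}$$

The triple $(a_0,\mu_0,z)$ is determined by the past, the free variables, $p$ and the rounded numbers, including $\pi_1,\pi_2$. The vector $a=-v_k$ of the new chain function has a representation (7.1) as well.

(iii) *The mask absorbs the error.* In the new function, the coefficients of $w_j$ and of $r(x)/\rho_j$ are

$$(a+n^{-9}\xi,\ \Lambda\xi').$$

Take unused free standard Gaussian vectors $\hat\xi,\hat\xi'$, and compare this pair with

$$(a_0+\mu_0g+n^{-9}\hat\xi,\ -\mu_0b/\eta+\Lambda\hat\xi').$$

Given everything used so far, the two pairs are Gaussian with the same covariance. The standardized distance between their means is at most

$$n^9\ell^{-30}+\eta|\mu_0||b|\le\ell^{-20}.$$

So we may generate $(\xi,\xi')$, with its correct conditional law, in such a way that the pairs coincide with probability at least $1-\ell^{-20}$. W.h.p. this coupling succeeds for all new functions in all rounds.

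By (4.2), each new function of the current phase then equals

$$\mu_0G(x-x^j)/\rho_j+\psi(x).\tag{7.2}$$

The affine function $\psi$ is determined by the past, the free variables, $p$ and the rounded numbers. New wall functions of earlier phases are simpler: we generate them from the past, their grid point and free variables alone.

(iv) *Reproducing the round.* The advice first gives the rounded numbers $\langle g,v_i\rangle$ for $i<k$. This takes $O(TL)=o(n)$ bits. For each query, it then names the returned function. There are three cases.

- The function is public, zero, or was generated before this round. Its coefficients are then constants.
- It is the new chain function. The advice gives $\mu_0$.
- It is a wall function generated in this round. The advice names the generating query, the phase and the index of the point. For the current phase it also gives the rounded $\pi_1,\pi_2,\mu,\mu',\mu''$.

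This takes $O(L)$ bits per query. In the last case, the tree finds the grid point $p$ of the generating query by $O(n\ln n)$ steps of bisection. Its subsequent constants may depend on $p$. In all cases it then computes the answer from $(b,c)$ in $O(n)$ steps, by (7.2).

Finally, the advice singles out one query, for which the tree computes $h=P_{k-1}w_j$ in $O(Tn)=o(n^2)$ steps. With incorrect advice we stop the tree at the same depth bound.

Corollary 4.2 now applies. With probability $1-e^{-\Omega(n)}$, every query reproduced in this way satisfies

$$|\langle v_k,w_j\rangle|=\frac{|\langle g,h\rangle|}{|P_{k-1}g|}\le\frac{|h|}{4\cdot0.9}\le\frac{|h|}{3}.$$

A union bound over the rounds completes the proof. □

We can now prove the two estimates for fixed oracles.

**Theorem 7.2.** *Let (1.3) hold and let $N$ be large.*

(i) *Suppose a method solves (1.1) to accuracy $\epsilon$ with probability at least $1/2$ for every polyhedral $f$ with Lipschitz constant 1 and $f^*=0$, and every fixed exact oracle. Then its worst-case expected work is $\Omega((N/L)^{9/4}\ell)$.*

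(ii) *Suppose a method solves (1.2) with probability at least $1/2$ for every polytope $C\subset S$ that contains a ball of radius $\epsilon$, and every fixed separation oracle. Then its worst-case expected work is $\Omega((N/L)^{5/2}\ell)$.*

**Proof.** Up to the end of round $(j,k)$, the auxiliary run does not use the vectors $v_i$ of phase $j$ with $i>k$. Given that part of the run and $v_1,\dots,v_k$, each such $v_i$ is uniform on the unit sphere in the range of $P_k$. For any vector $h$ determined by then,

$$\Pr\{|\langle v_i,h\rangle|>\beta|h|/10\}\le2\exp(-(n-k)\beta^2/200)\le2\ell^{-25}.$$

Apply this to the vector $w_j$ of every query, and to the vector $a$ of every returned wall function of the current phase. W.h.p., (6.8) always holds and all returned wall functions are proper.

By Lemmas 6.1 and 7.1, the remaining assumptions of Lemma 6.4 also hold w.h.p. Induction on the queries shows that the true run then coincides with the auxiliary run, and that no query solves the problem. By Lemma 6.3 the instance is admissible w.h.p.; we replace it by any admissible instance otherwise.

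Thus every tree with work at most $JTt$ fails w.h.p. We have $J=\Omega(\ell/L)$ and $t=\Omega(N^2/L)$. Moreover, $T=\Omega((N/L)^{1/4})$ in case (i), and $T=\Omega((N/L)^{1/2})$ in case (ii). □

## 8 Conclusions

At high accuracy, work per iteration and speed of convergence cannot both be optimal. Let $\ell$ be a sufficiently large power of $N$, and ignore logarithmic factors. A method for (1.1) that makes $O(N\ell)$ oracle calls must then spend $N^{5/4}$ operations per call on average. A method that spends $O(N)$ operations per call must make $N^{5/4}\ell$ calls. This applies to every rule for selecting or aggregating linearizations that can be written in the operations of §2, whatever its storage.

For feasibility with a general oracle, the total work is determined up to the factor $L^2$. We have not shown that the exponents $9/4$ and $5/2$ are optimal. In particular, we have not proved a cubic bound for randomized methods with a fixed separation oracle. The constant $\nu$ comes from quantifier elimination and has not been optimized. Our results say nothing about accuracies that are only inverse polynomial in $N$.
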